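# Beyond the correlation length: a universal power law in wide noisy recurrent networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ensemble-averaged stationary two-point function of a continuous-time recurrent network with $N$ neurons, Gaussian weights of variance $\sigma_w^2/N$, leak $\gamma>0$ and noise strength $\kappa>0$. There is no bias or input, and the activation is odd, Lipschitz and saturating, like $\tanh$. Perturbative field theory gives exponential decay at weak coupling. We prove that for every $\sigma_w>0$ the exact two-point function is instead $\tau^{-\alpha+o(1)}$ when both $N$ and $(\log\tau)/N$ are large, where

$$\alpha=\frac{\gamma\kappa}{2\beta\sigma_w^2},\qquad \beta=\frac3{14}+\frac{2\arctan\sqrt7}{7\sqrt7}=0.34489\ldots$$

The exponent $\alpha$ depends neither on the width nor on the shape of the activation. In particular, the ensemble has infinite correlation length at every sufficiently large finite width. Its zero-frequency propagator diverges at every width if $\alpha<1$, and is finite at large widths if $\alpha>1$. For $\kappa<2\beta\gamma$, this transition lies inside the weak-coupling region. The constant $\beta$ is the solution of an extremal problem: it gives the largest barrier against noise that a wide network can build with weights of a given size.

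## 1 Introduction

The correlation length of a random neural network measures how far information travels through it, and its divergence marks the edge of chaos [2, 3]. It is usually computed at infinite width. Grosvenor and Jefferson [1] went further by constructing a field theory for an ensemble of noisy recurrent networks. At zero bias, their tree-level propagator is $\frac\kappa2\xi_0e^{-|\tau|/\xi_0}$. They computed loop corrections to it through first order in the ratio $T/N$ of depth to width, at weak coupling $\sigma_w<\gamma$, and extracted a corrected correlation length from its behaviour at small $|\tau|$. They found no shift of the critical point, and asked whether nonperturbative effects shift it or otherwise contribute to the correlation length.

One might hope to complete this programme by computing the true decay rate of the propagator at finite width. We show that for wide networks this rate is zero, and we find the law that replaces exponential decay.

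Let $C_N(\tau)$ be the exact ensemble average of the stationary two-point function, for networks with noise, without bias or input, and with an odd saturating activation. Sec. 2.1 gives the precise assumptions. For each $\varepsilon>0$ we find a constant $K$ such that

$$\tau^{-\alpha-\varepsilon}\le C_N(\tau)\le\tau^{-\alpha+\varepsilon}\qquad\text{for all }N\ge K,\ \tau\ge e^{KN},\tag{1.1}$$

where $\alpha=\gamma\kappa/(2\beta\sigma_w^2)\approx1.45\,\gamma\kappa/\sigma_w^2$. A time-averaged version of the lower bound holds at every width $N\ge1$. It shows that the propagator at zero frequency is infinite whenever $\sigma_w^2>\gamma\kappa/(2\beta)$.

The mechanism is as follows. With probability about $e^{-N\theta^2/2\sigma_w^2}$, the weight matrix has a ferromagnetic component of large strength $\theta$. Such a network is bistable, and remembers its sign for a time of about $e^{\beta N\theta^2/\gamma\kappa}$. Both exponents are proportional to $N\theta^2$, so eliminating $\theta$ also eliminates $N$.

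Three things are needed to turn this into (1.1). First, the barrier of the bistable network must be computed, although the dynamics has no detailed balance. Second, we must show that no other weight matrix does better, whatever its attractors. Third, an asymmetric network can have negative autocorrelations, so we must rule out cancellations in the ensemble average.

The lags in (1.1) are far outside the regime $T\ll N$ of [1], and the effect comes from exponentially rare networks. Our results thus limit how far the calculation in [1] can be extended. They say nothing against a small-$|\tau|$ approximation, or against statements about typical networks.

### Relation to other work

The mean-field theory of this model is due to Sompolinsky, Crisanti and Sommers [2], and the noisy case is treated in [4]. Rigorous mean-field limits for related asymmetric dynamics begin with [5]. Arnese and Hu [6] recently obtained rates of convergence on bounded time intervals. Corrections in $1/N$ for discrete-time networks appear in [7]. Seleznova [8] showed that critically initialized linear recurrences leave the infinite-width regime at depth $\sqrt N$, and Caesar [9] studied the finite-width shift of the edge of chaos in deep networks. Fluctuation-induced transitions between two mean-field solutions were found in [10] for expansive activations. To our knowledge, the large-lag behaviour of $C_N$ at finite $N$ has not been determined before.

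The idea that rare samples dominate an averaged relaxation is old. It underlies the dynamics of the Griffiths phase [11–14], where the rare objects are regions of an infinite lattice. That a ratio of two exponential rates produces a power law is the mechanism of Bouchaud's trap model [15]. Our contribution is to establish this behaviour in a finite, fully connected, nonreversible network, and to solve the optimization over all weight matrices that fixes the exponent. We use the action of Freidlin and Wentzell [16], a verification argument of the kind standard in optimal control, Gaussian isoperimetry [17], and the minorization and renewal methods for Markov chains described in [18].

Sec. 2 defines the ensemble and converts paths of small action into transition probabilities. Sec. 3 solves the barrier problem. In sec. 4 we rule out cancellations and prove the two theorems, and sec. 5 discusses their scope. The appendices record where the assumptions are used and evaluate $\beta$.

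## 2 The ensemble at finite width

### 2.1 The model

We consider

$$dh=\big(-\gamma h+W\phi(h)\big)dt+\sqrt\kappa\,dB,\qquad W_{ij}\ \text{i.i.d.}\ \mathcal N(0,\sigma_w^2/N).\tag{2.1}$$

Here $\gamma,\kappa,\sigma_w>0$, and $B$ is a standard Brownian motion in $\mathbb R^N$. The activation $\phi$ acts coordinatewise. Throughout, **$\phi$ is odd and Lipschitz, $|\phi|\le1$, and $\phi(x)\to1$ as $x\to\infty$.** For $\phi=\tanh$, this is the model of [1, sec. 4] without bias or data, and with no Taylor truncation.

The drift is a bounded Lipschitz perturbation of an Ornstein–Uhlenbeck drift. Hence for each $W$ there is a unique stationary law $\pi$, which is invariant under $x\mapsto-x$. Write $\langle\cdot\rangle_W$ for stationary expectation, and define

$$C_W(\tau)=\frac1N\langle h(0)\cdot h(\tau)\rangle_W,\qquad C_N(\tau)=\mathbb E\,C_W(\tau).$$

Measure time in units of $1/\gamma$ and $h$ in units of $\sqrt{\kappa/\gamma}$. This preserves the assumptions on $\phi$ and replaces $W$ by $W/\sqrt{\gamma\kappa}$. In all proofs we therefore take

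$$\gamma=\kappa=1,\qquad \operatorname{Var}W_{ij}=\frac{\sigma^2}N,\qquad\alpha=\frac1{2\beta\sigma^2},$$

where $\sigma^2$ is the original value of $\sigma_w^2/(\gamma\kappa)$. The resulting constant factors are absorbed by changing $\varepsilon$ and $K$.

We write $\|W\|$ and $\|W\|_F$ for the operator and Frobenius norms, and $P_t$ for the transition kernel at fixed $W$. The size of the weights is tracked by a parameter $\theta\ge1$, always with

$$\|W\|\le2\theta,\qquad R:=\theta\sqrt N .$$

In the stationary state, $h(t)=X(t)+\int_{-\infty}^te^{s-t}W\phi(h(s))\,ds$. Here $X$ is the stationary solution of $dX=-X\,dt+dB$, whose coordinates have variance $1/2$. Thus $|h|\le|X|+\sqrt N\|W\|$. Since $\mathbb Ee^{|X|^2/2}=2^{N/2}$, we obtain, for $A\ge2$,

$$|C_W(\tau)|\le C_W(0)\le1+2\|W\|^2,\qquad\langle|h|^4\rangle_W\le CR^4,\qquad\pi(|x|>AR)\le2^{N/2}e^{-(A-2)^2R^2/2}.\tag{2.2}$$

We will use two standard Gaussian inequalities.

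**(G1)** [17] Suppose that a centred Gaussian element of a separable Banach space lies in a Borel set $S$ with probability at least $1/2$. Then, with probability at least $1-e^{-t^2/2}$, it is the sum of an element of $S$ and an element of Cameron–Martin norm at most $t$.

**(G2)** [19] We have $\mathbb E\|W\|\le2\sigma$. If $F$ is 1-Lipschitz for the Frobenius norm, then $\mathbb P(F(W)\ge\mathbb EF+t)\le e^{-Nt^2/2\sigma^2}$ for $t\ge0$.

### 2.2 From paths to probabilities

Let $f(x)=-x+W\phi(x)$. The action of a path $z\in H^1([0,L];\mathbb R^N)$ is

$$I(z)=\frac12\int_0^L|\dot z-f(z)|^2dt .$$

We need a version of the Freidlin–Wentzell lower bound that is uniform in $N$ and $W$.

**Lemma 1.** *Let $L\ge1$. There is a radius $\varrho\le\sqrt N$, depending only on $N,L,\theta,\phi$, such that for every such path and every $\delta\in(0,1]$,*

$$P_L(z(0),\cdot)\ge\exp\big(-(1+\delta)I(z)-CLN\theta/\delta\big)\,U_{z(L)} .$$

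*Here $U_x$ is the uniform law on the ball of radius $\varrho$ about $x$, and $C$ depends only on $\phi$.*

The error term is negligible for large $\theta$, because $N\theta=R^2/\theta$.

*Proof.* The drift has Lipschitz constant at most $\Lambda=1+2\theta\operatorname{Lip}(\phi)$. Divide $[0,L]$ into $\lceil\Lambda L\rceil$ steps of equal length $\Delta\le1/\Lambda$, and put $\varrho=\sqrt{N\Delta}$.

Consider one step, say $[0,\Delta]$, on which $z$ has action $I_0$. Let $|e|,|e'|\le\varrho$. By Girsanov's theorem and Jensen's inequality, the transition density from $z(0)+e$ to $z(\Delta)+e'$ is, for almost every $e'$, at least

$$(2\pi\Delta)^{-N/2}\exp\Big(-2N+\mathbb E\int_0^\Delta\big(a\cdot v-\tfrac12|a|^2\big)dt\Big).$$

The expectation is over a Brownian bridge $Z$ from $e$ to $e'$, with drift $v=(e'-Z)/(\Delta-t)$, and $a=f(z+Z)-\dot z$. The bridge satisfies

$$\mathbb Ev=\frac{e'-e}\Delta,\qquad\mathbb E|v|^2\le\frac{5N}{\Delta-t},\qquad\mathbb E|Z|^2\le2N\Delta .$$

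Write $a=a_0+a_1$, where $a_0=f(z)-\dot z$ is deterministic and $|a_1|\le\Lambda|Z|$. The Cauchy–Schwarz and Young inequalities give

$$\mathbb E\!\int\! a_0\cdot v\ge-\frac\delta2I_0-\frac{4N}\delta,\qquad\mathbb E\!\int\! a_1\cdot v\ge-7N,\qquad\frac12\mathbb E\!\int\!|a|^2\le\Big(1+\frac\delta2\Big)I_0+\frac{3N}\delta .$$

The ball of radius $\varrho$ has volume at least $(2\sqrt\Delta)^N$. Therefore $P_\Delta(z(0)+e,\cdot)\ge\exp(-(1+\delta)I_0-CN/\delta)\,U_{z(\Delta)}$. Composing the steps proves the claim. ∎

We will build paths from three cheap pieces.

- The *free flow* $\dot z=f(z)$ has zero action.
- Resting at the origin has zero action, since $\phi(0)=0$.
- Two points of norm $O(R)$ at distance $O(\delta R)$ can be joined in time $\delta$ by a straight segment of action $O(\delta R^2)$. We call this a *hop*.

## 3 The largest barrier

### 3.1 The optimal schedule

To motivate the definitions, take $W=\theta\mathbf 1\mathbf 1^{\mathsf T}/N$, where $\mathbf 1=(1,\dots,1)$, and replace $\phi$ by the sign function. Then $h_i=\theta(Y-w_i)$, where $w_i$ is the displacement caused by noise, $\dot Y=m-Y$, and $m$ is the average sign. Pushing half of the neurons from $\theta$ to zero at the same moment erases the memory at action $R^2/2$. It is cheaper to push some of them early and hold them there, because $Y$ then decays and the others have less far to go. The schedule below balances these costs. Secs. 3.2 and 3.3 prove the matching bounds.

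For $0\le y\le1$, define

$$M(y)=\frac{1+3y-\sqrt{(1-y)(1+7y)}}4,\qquad H(y)=\frac12\big(2y-M(y)\big)\Big(1+y-\frac32M(y)\Big).$$

Appendix B verifies that $0<M<y$, $M'>0$ and $H>0$ on $(0,1)$, and that

$$\int_0^1H(y)\,dy=\beta.\tag{3.1}$$

It also verifies that, for every real $m$,

$$\frac{1-m}2(2y-M)\Big(y+\frac M2-m\Big)=H(y)(y-m)+\frac12(2y-M)(m-M)^2 .\tag{3.2}$$

Set $Y(t)=1$ for $t\le0$, and define $Y(t)$ for $t>0$ by $t=\int_{Y(t)}^1dy/(y-M(y))$. The integral converges at $1$ and diverges at $0$, so $Y$ is positive and decreases to zero. With $m(t)=M(Y(t))$, we have $\dot Y=m-Y$.

Let $t_*\in[0,\infty]$ be random, with $\mathbb P(t_*\le t)=p(t):=(1-m(t))/2$. In particular, $\mathbb P(t_*=\infty)=1/2$. Define

$$w(t)=\begin{cases}Y(t_*)e^{t-t_*},&t\le t_*,\\ Y(t),&t\ge t_*,\end{cases}\tag{3.3}$$

with $w=0$ if $t_*=\infty$. Integrating by parts, and then using (3.2) with $m=M$, gives

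$$\begin{aligned}\frac12\mathbb E\int_{\mathbb R}(\dot w+w)^2dt&=\int Y^2dp+\frac12\int pm^2dt\\&=\int p\Big(2Y(Y-m)+\frac{m^2}2\Big)dt=\int H(Y)|\dot Y|\,dt=\beta .\end{aligned}\tag{3.4}$$

### 3.2 Long-lived networks

We first show that no other schedule is cheaper. In this subsection $w$ is an arbitrary element of $H^1([t_0,t_1];\mathbb R^N)$. Put

$$\begin{aligned}J(w)&=\frac1N\Big(|w(t_0)|^2+\frac12\int_{t_0}^{t_1}|\dot w+w|^2\Big)\\&=\frac1{2N}\Big(|w(t_0)|^2+|w(t_1)|^2+\int_{t_0}^{t_1}\big(|\dot w|^2+|w|^2\big)\Big).\end{aligned}\tag{3.5}$$

The squared Cameron–Martin norm for $X$ is $2NJ$. The first form of $J$ and the time-reversal symmetry of the second show that $J$ does not increase under restriction to a subinterval.

For $0<\delta<1/4$, let $\beta_\delta=(1-2\delta)\int_\delta^{1-\delta}H$ and $L_\delta=9/\delta^3$.

**Lemma 2.** *Let $y:[t_0,t_1]\to[\delta,1-\delta]$ be Lipschitz, and let $p(t)$ be the fraction of indices with $w_i(t)\ge y(t)$. Suppose that almost everywhere*

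$$\dot y\ge1-y-\frac{2p}{1-2\delta}.\tag{3.6}$$

*Then $J(w)\ge\beta_\delta$ in each of two cases: (a) $y(t_0)=1-\delta$ and $y(t_1)=\delta$; (b) $t_1-t_0\ge L_\delta$.*

*Proof.* (a) Let $r(t)=\min_{t_0\le s\le t}y(s)$, write $M=M(r)$, and define

$$\psi_i=\min(w_i,r)^2+M\,(w_i-r)_+ .$$

This function is absolutely continuous. Since $0\le M\le2r$, it satisfies $0\le\psi_i\le w_i^2$.

Put $u_i=\dot w_i+w_i$. Where $w_i<r$, we have $\dot\psi_i=2w_i(u_i-w_i)\le u_i^2/2$. Almost everywhere on $\{w_i\ge r\}$,

$$\dot\psi_i=(2r-M)\dot r+M(u_i-w_i)+M'(r)\dot r\,(w_i-r)\le\frac{u_i^2}2-(2r-M)\Big(\frac M2-\dot r\Big).$$

The formula is also valid on $\{w_i=r\}$, where $\dot w_i=\dot r$ almost everywhere. The inequality uses $\dot r\le0$, $M'>0$ and $Mu_i\le(u_i^2+M^2)/2$. The subtracted term is nonnegative.

At almost every time with $\dot r<0$, we have $y=r$ and $\dot y=\dot r$. Set $m=r+\dot r$ at such a time. By (3.6), the fraction of indices with $w_i\ge r$ is at least $(1-2\delta)(1-m)/2$. Thus (3.2) yields

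$$\frac1N\sum_i\dot\psi_i\le\frac{|u|^2}{2N}-(1-2\delta)H(r)|\dot r| .$$

This also holds when $\dot r=0$. Integrate it, using $\psi_i(t_1)\ge0$ and $\psi_i(t_0)\le w_i(t_0)^2$.

(b) We have $p\le|w|^2/(N\delta^2)$. Integrating (3.6) and using (3.5) gives $1\ge\delta L_\delta-8J/\delta^2$. Hence $J\ge1>\beta_\delta$. ∎

We now restore the noise and the true activation.

**Proposition 3.** *For every $\varepsilon\in(0,\beta)$ there are $\eta,\theta_0>0$ such that the following holds for all $N\ge1$ and $\theta\ge\theta_0$. Suppose that*

$$W=\theta\mathbf 1\mathbf 1^{\mathsf T}/N+E,\qquad\|E\|\le\eta\theta,\qquad|x-\theta\mathbf 1|\le\sqrt N,\qquad T\le e^{(\beta-\varepsilon)R^2}.$$

*Start the network at $x$. Then, for each probability measure $\omega$ on $[0,T]$, the event $|\int h\,d\omega|^2\ge N$ has probability at least $1/2$.*

*Proof.* Choose $\delta$ with $(1-2\delta)^2(\beta_\delta-\delta)\ge\beta-\varepsilon/2$. Put $\eta=\delta^{3/2}/8$ and $\theta'=(1-2\delta)\theta$. Let $X$ be the stationary Ornstein–Uhlenbeck process driven by the same noise as $h$. Then $h=\theta Y\mathbf 1+X+\rho$, where now

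$$\dot Y=-Y+\frac1N\sum_i\phi(h_i),\quad Y(0)=1,\qquad\dot\rho=-\rho+E\phi(h),\quad\rho(0)=x-\theta\mathbf 1-X(0).$$

For large $\theta$, with probability at least $0.9$, we have $|\rho(0)|\le\eta R$. In that case $|\rho(t)|\le\eta R$ for all $t$.

Consider the windows $[kL_\delta,(k+2)L_\delta]$ with $0\le k\le T/L_\delta$. On each of them, $\sup|X|^2\le C_\delta N$ with probability at least $1/2$. By (G1), outside an event of probability $e^{-(\beta-\varepsilon/2)R^2}$, we can write on that window

$$X=X^0-\theta'w,\qquad\sup|X^0|^2\le C_\delta N,\qquad J(w)\le\beta_\delta-\delta .$$

For large $\theta$, such decompositions exist on all the windows with probability at least $0.9$, and they have $|X^0|\le\eta R$. Assume that both good events occur.

Let $y=(Y-\delta)/(1-2\delta)$. At each time in a window, $|X^0+\rho|\le2\eta R$. So at most a fraction $\delta/4$ of the coordinates of $X^0+\rho$ exceed $\delta\theta/2$ in modulus. Every other index with $w_i<y$ has $h_i\ge\delta\theta/2$, and hence $\phi(h_i)\ge1-\delta/2$ for large $\theta$. With $p$ as in Lemma 2, it follows that

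$$\frac1N\sum_i\phi(h_i)\ge1-\delta-2p .$$

This is equivalent to (3.6).

Now $y(0)>1$. Suppose that $y$ first reaches $\delta$ at a time $t_1\le T$. Let $t_0$ be the later of $t_1-L_\delta$ and the last visit to $1-\delta$ before $t_1$. The interval $[t_0,t_1]$ lies in one window, and Lemma 2 gives $J(w)\ge\beta_\delta$, a contradiction.

Thus $Y>\delta$ on $[0,T]$, and

$$\frac1N\mathbf 1\cdot\int h\,d\omega\ge(\delta-\eta)\theta-\Big|\frac1N\mathbf 1\cdot\int X\,d\omega\Big| .$$

The last term has second moment at most $1/2$. For large $\theta$, the right-hand side is therefore at least $1$ outside a further event of probability $0.1$. Cauchy–Schwarz completes the proof. ∎

### 3.3 An upper bound for all networks

A general network may oscillate or be chaotic, so it need not have a fixed pattern of signs to reverse. Instead, we make randomly chosen neurons oppose a moving reference trajectory. A small random offset keeps most neurons in the saturated range of $\phi$ at each time. The cost is again $\beta R^2$, up to a term that will be negligible at large $N$.

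**Proposition 4.** *For every $\varepsilon>0$ and $A\ge3$ there are $L_0,\theta_0,K_0\ge1$ such that the following holds for all $N\ge1$. If $\theta\ge\theta_0$, $\|W\|\le\theta$, $|x|\le AR$ and $L\in[L_0,2L_0]$, then*

$$P_L(x,\cdot)\ge\exp\big(-(\beta+\varepsilon)R^2-K_0\|W\|_F^2\big)\,U_0 .$$

*Proof.* By Lemma 1, it suffices to join $x$ to the origin in bounded time with action at most $(\beta+\varepsilon/2)R^2+K'\|W\|_F^2$, and then to rest there. We will choose $\ell$ large, then $\delta$ small, and finally $\theta_0$ large.

Follow the free flow for time $\log(A/\delta)$. This ends at a point $x'$ with $|x'|\le(1+\delta)R$. We parametrize the main part of the path by $t\in[-\ell,\ell]$.

*The reference trajectory.* Take $Y,m,w$ from sec. 3.1, and let $q=w/Y$. Since $-1\le\dot Y/Y\le0$, we have $0\le q\le1$ and $0\le\dot q\le2$. Also $q(-\ell)\le e^{-\ell}$. Let $d$ be uniform on $[-\delta\theta,\delta\theta]$ and independent of $q$. Put

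$$\tilde m(t)=\mathbb E\operatorname{sgn}(1-\delta-q(t)),\qquad S(a)=\mathbb E\operatorname{sgn}(a+d).$$

We have $q=0$ with probability $1/2$, and $q(t)=1$ with probability $(1-m(t))/2$. Hence $0\le\tilde m\le m$. The function $S$ is Lipschitz and bounded by $1$.

Let $y(t)\in\mathbb R^N$ be the deterministic solution of

$$\dot y=-y+F,\qquad F=\tilde m\,WS(y),\qquad y(-\ell)=\frac{x'}{1+\delta}.$$

Then $|F|\le mR$. Comparison with $\dot Y=m-Y$ gives $|y|\le YR$.

*The random path.* Take independent copies $(q_i,d_i)$ of $(q,d)$, and set

$$z_i=(1-\delta-q_i)(y_i+d_i).$$

Then $F=W\,\mathbb E\operatorname{sgn}z$, and

$$(\dot z-f(z))_i=-\big[\dot q_iy_i+q_iF_i\big]+\big[(1-\delta-q_i-\dot q_i)d_i-\delta F_i\big]+\big[F-W\phi(z)\big]_i .\tag{3.7}$$

We estimate the three vectors in brackets in turn.

Since the $q_i$ all have the same law, the first has mean squared norm

$$\mathbb E|\dot q\,y+qF|^2\le R^2\,\mathbb E(\dot qY+qm)^2=R^2\,\mathbb E(\dot w+w)^2 .$$

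The second has norm at most $4\delta R$. The third equals

$$W\big(\mathbb E\phi(z)-\phi(z)\big)+W\,\mathbb E\big(\operatorname{sgn}z-\phi(z)\big).$$

By independence of the coordinates, the first summand has mean squared norm at most $\|W\|_F^2$. For the second summand, note that $\mathbb P(|a+d|\le\sqrt\theta)\le1/(\delta\sqrt\theta)$ for every $a$. Its norm is therefore at most $R\,e_\theta(t)$, where

$$e_\theta(t)=\frac2{\delta\sqrt\theta}+\mathbb E\Big[\mathbf 1_{q(t)\ne1-\delta}\sup_{a\ge|1-\delta-q(t)|\sqrt\theta}|1-\phi(a)|\Big].$$

This function does not depend on $N$, $W$ or $x$. By dominated convergence, it tends to zero in $L^2[-\ell,\ell]$ as $\theta\to\infty$.

Minkowski's inequality and (3.4) now give

$$\sqrt{2\,\mathbb EI(z)}\le\big(\sqrt{2\beta}+4\delta\sqrt{2\ell}+\|e_\theta\|_{L^2}\big)R+\sqrt{2\ell}\,\|W\|_F .$$

Fix a realization with $I(z)\le\mathbb EI(z)$. Its endpoints satisfy

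$$|z(-\ell)-x'|\le(3\delta+e^{-\ell})R,\qquad|z(\ell)|\le(Y(\ell)+\delta)R .$$

Two hops complete the path, at total cost $O(\delta+e^{-\ell}+Y(\ell))R^2$. Choosing the parameters in the stated order, and applying Young's inequality, gives the required bound. ∎

## 4 Nonperturbative corrections

### 4.1 Networks of nearly rank one

The probability of a weight matrix is governed by its Frobenius norm, whereas the main term in Proposition 4 involves only its operator norm. The dominant matrices will therefore have nearly rank one. Such a network can be steered cheaply to one of two mirror-image states.

**Proposition 5.** *For every $\varepsilon>0$ and $A\ge3$ there are $\eta>0$ and $\theta_0,L_0\ge1$ such that the following holds for all $N\ge1$, $\theta\ge\theta_0$ and $L\in[L_0,2L_0]$. Let $W=\theta uv^{\mathsf T}+E$, with $|u|=|v|=1$ and $\|E\|\le\eta\theta$, and put $\mu=e^{-\varepsilon R^2}$. Then there are an odd Borel function $\chi:\mathbb R^N\setminus\{0\}\to\{\pm1\}$ and mirror-image probability measures $\nu_\pm$ such that*

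$$P_L(x,\cdot)\ge\mu\,\nu_{\chi(x)}\quad\text{for }0<|x|\le AR,\qquad\nu_+(\chi=1)=1 .\tag{4.1}$$

*Moreover, $\pi\ge\mu\nu_+/4$. If $u=v=\mathbf 1/\sqrt N$, then $\nu_+$ is supported within distance $\sqrt N$ of $\theta\mathbf 1$.*

*Proof.* Let $\mathbf s\in\{\pm1\}^N$ be the vector of signs of $u$, with zero counted as positive. Put $\lambda=v\cdot\mathbf s/\sqrt N$ and $z_*=R\lambda_+u$. For small $\delta$, take $\eta=\delta$, $\ell=\log(A/\delta)$ and $L_0=2\ell+1$.

Starting from $x$, follow the free flow for time $L-\ell-2\delta\ge\ell$. By variation of constants, the endpoint is within $2\delta R$ of $Ry_0u$, where $y_0\in[-1,1]$ is an odd continuous function of $x$. By symmetry we may suppose that $y_0\ge0$.

Hop to $Ry_0u+\delta\theta\mathbf s$, and then follow

$$z=Ryu+\delta\theta\mathbf s,\qquad\dot y=\lambda-y,\qquad y(0)=y_0 .$$

As long as $y\ge0$, each $z_i$ has sign $\mathbf s_i$ and modulus at least $\delta\theta$. For large $\theta$, this gives $|\phi(z)-\mathbf s|\le\delta\sqrt N$, and hence $|\dot z-f(z)|\le3\delta R$.

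If $y$ is about to become negative before time $\ell$, then $\lambda<0$ and $z_*=0$. In that case, hop to the origin and rest. Otherwise $|y(\ell)-\lambda_+|\le2\delta$, and we hop to $z_*$.

If $|x-z_*|\le\sqrt N$, we can always reach $z_*$ itself. When $\lambda\ge0$, hop to $z_*+\delta\theta\mathbf s$, wait there, and hop to $z_*$. When $\lambda<0$, hop to the origin and rest.

All these paths have action $O(\delta+\delta^2\ell)R^2$. For small $\delta$ and large $\theta$, Lemma 1 therefore gives $P_L(x,\cdot)\ge2\mu U_{\pm z_*}$, with the sign just described.

Let $\nu_+$ be $U_{z_*}$ conditioned on $u\cdot(x-z_*)>0$. This half-ball is disjoint from its mirror image. Set $\chi=1$ on the half-ball and $\chi=-1$ on its image. Elsewhere let $\chi$ be the sign of $y_0$, breaking ties by the first nonzero coordinate of $x$. This gives (4.1).

Finally, symmetry and (2.2) give $\pi(|x|\le AR,\ \chi=1)\ge1/4$. Hence $\pi=\pi P_L\ge\mu\nu_+/4$. ∎

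### 4.2 A single slow mode

Condition (4.1) leaves room for only one slow odd mode, and that mode cannot oscillate.

**Lemma 6.** *Let $\mathsf P$ be a Markov kernel on $\mathbb R^N\setminus\{0\}$ that commutes with $x\mapsto-x$. Suppose that $\mathsf P(x,\cdot)\ge\mu\nu_{\chi(x)}$ for all $x$, with $\chi,\nu_\pm$ as in (4.1) and $0<\mu\le1/2$. Then there are $\zeta\in(0,1]$ and a bounded real operator $\Pi$ such that, on bounded odd functions with the supremum norm,*

$$\|\mathsf P^k-\zeta^k\Pi\|\le C\mu^{-4}e^{-c\mu^4k}\qquad(k\ge0).$$

*The constants $c,C>0$ are absolute.*

*Proof.* On odd functions, $\mathsf P=Q+\mu\,\chi\otimes\nu_+$ with $\|Q\|\le1-\mu$. For complex $|z|\le1+\mu/2$, the operator $G_0=(1-zQ)^{-1}$ has norm at most $2/\mu$, and

$$G(z):=(1-z\mathsf P)^{-1}=G_0+\frac{\mu z\,(G_0\chi)\otimes(\nu_+G_0)}{1-r(z)},\qquad r(z)=\mu z\,\nu_+G_0\chi=\sum_{k\ge1}r_kz^k .$$

The coefficients are real. They satisfy $r_1=\mu$ and $|r_k|\le\bar r_k:=\mu(1-\mu)^{k-1}$. Let

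$$D=1-r(1)=\sum_k|\bar r_k-r_k|\in[0,2].$$

*Suppose that $D\ge10^{-3}$.* For $|z|\le1$, we have both

$$\operatorname{Re}(1-r(z))\ge\mu(1-\operatorname{Re}z)\ge\frac\mu2|1-z|^2\qquad\text{and}\qquad|1-r(z)|\ge D-\frac{|1-z|}\mu .$$

Together these give $|1-r|\ge\mu^3D^2/8$. Since $|r'|\le4/\mu$ for $|z|\le1+\mu/2$, half of this bound persists on a disc of radius $1+c\mu^4$. On that disc, $G$ is holomorphic with norm at most $C\mu^{-4}$. Cauchy's estimate proves the claim with $\Pi=0$.

*Suppose that $D<10^{-3}$.* Compare $r$ with $\bar r(z)=\sum_k\bar r_kz^k$. On the circle $|z|=1+\mu/4$,

$$|1-\bar r(z)|=\frac{|1-z|}{|1-(1-\mu)z|}\ge\frac15,\qquad|r(z)-\bar r(z)|\le\sqrt{2D\,\bar r(|z|^2)}\le\sqrt{8D}<\frac1{10},$$

where the second estimate uses Cauchy–Schwarz. By Rouché's theorem, $1-r$ has exactly one zero inside the circle, and it is simple. This zero lies in $[1,1+\mu/4)$, since $1-r(1)\ge0>1-r(1+\mu/4)$. Call it $1/\zeta$.

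On the circle, $\|G\|\le C/\mu$. The residue theorem, applied to $G(z)z^{-k-1}$, proves the claim. ∎

We now translate this into bounds on $C_W$. The slow mode might still have a negative amplitude. We control it using the fact that the variance of a time average is nonnegative. For a step length $L$, put

$$V_j=\frac1N\Big\langle\Big|\frac1j\sum_{k=0}^{j-1}h(kL)\Big|^2\Big\rangle_W=\frac1j\sum_{|k|<j}\Big(1-\frac{|k|}j\Big)C_W(|k|L)\ \ge0 .\tag{4.2}$$

**Lemma 7.** *There is $A=A(\alpha)\ge3$ with the following property. Let $L\ge1$, let $n=\tau/L$ be an integer, and suppose that $\log\tau\le R^2\le10\log\tau$. Let $\tau$ be sufficiently large in terms of $\alpha$, a number $\delta>0$, and an upper bound on $L$.*

*(a) If $P_L(x,\cdot)\ge\tau^{\delta-1}U_0$ for $|x|\le AR$, then $|C_W(\tau)|\le\tau^{-2\alpha-2}$.*

*(b) If (4.1) holds with $\tau^{-1/20}\le\mu\le1/2$, then $C_W(\tau)\ge-\tau^{-1/2}$. Moreover, for $n\le j\le\tau^2$,*

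$$C_W(\tau)\ge V_j-\frac{2n}jC_W(0)-\tau^{-1/2}.\tag{4.3}$$

*Proof.* Define $\mathsf P(x,\cdot)=P_L(x,\cdot)$ for $|x|\le AR$. Outside this ball, let $\mathsf P(x,\cdot)$ be $U_0$ in case (a) and $\nu_{\chi(x)}$ in case (b). Put

$$g_i(x)=x_i\mathbf 1_{|x|\le AR},\qquad\tilde C_k=\frac1N\sum_i\pi(g_i\,\mathsf P^kg_i).$$

Start the two chains at the same sample from $\pi$, and couple them until they leave the ball. By (2.2), the probability that they leave within $\tau^2$ steps is at most $2\tau^{3-(A-2)^2/2}$. Choose $A$ large. Cauchy–Schwarz and the fourth-moment bound in (2.2) then give

$$|C_W(kL)-\tilde C_k|\le\tau^{-2\alpha-3}\qquad(k\le\tau^2).$$

In case (a), $U_0$ annihilates odd functions. Hence $|\tilde C_n|\le A^2R^2(1-\tau^{\delta-1})^n$, which proves the claim.

In case (b), Lemma 6 gives $C_W(kL)=a\zeta^k+e_k$ with $a$ real. The errors satisfy

$$\Sigma:=\sum_{0\le k\le\tau^2}|e_k|=O(\tau^{2/5}\log\tau),\qquad|e_n|\le\tau^{-1}.$$

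The weights in (4.2) sum to one, and each is at most $1/j$. If $a<0$, then $0\le V_n\le a\zeta^n+2\Sigma/n$. So, whatever the sign of $a$,

$$C_W(\tau)\ge a_+\zeta^n-2\Sigma/n-|e_n| .$$

Splitting the sum (4.2) at $|k|=n$ also gives

$$V_j\le\frac{2n}jC_W(0)+a_+\zeta^n+\frac{2\Sigma}j .$$

Both claims follow, because $4\Sigma/n+|e_n|\le\tau^{-1/2}$ for large $\tau$. ∎

### 4.3 The zero-frequency propagator

Let $\Omega_\theta$ be the event $\|W-\theta\mathbf 1\mathbf 1^{\mathsf T}/N\|\le4\sigma+1$. With $u=\mathbf 1/\sqrt N$, write $W=g\,uu^{\mathsf T}+W'$, where $g=u^{\mathsf T}Wu$. Then $g\sim\mathcal N(0,\sigma^2/N)$ is independent of $W'$. Jensen's inequality and (G2) give $\mathbb E\|W'\|\le2\sigma$. The event $\Omega_\theta$ occurs if $g\in[\theta,\theta+1]$ and $\|W'\|\le4\sigma$, so

$$\mathbb P(\Omega_\theta)\ge\frac1{2\sigma\sqrt{2\pi}}\,e^{-N(\theta+1)^2/2\sigma^2}.\tag{4.4}$$

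Define the zero-frequency propagator with infrared cutoff $T$ by

$$\hat C_N^{\,T}=\int_{-T}^T\Big(1-\frac{|\tau|}T\Big)C_N(|\tau|)\,d\tau=\frac1{NT}\,\mathbb E\Big\langle\Big|\int_0^Th\,dt\Big|^2\Big\rangle_W .$$

**Theorem 8.** *Under the assumptions of sec. 2.1, for every $\varepsilon>0$ there is $K=K(\varepsilon,\gamma,\kappa,\sigma_w,\phi)$ such that*

$$\hat C_N^{\,T}\ge e^{-KN}\,T^{1-\alpha-\varepsilon}\qquad\text{for all }N\ge1,\ T\ge1 .$$

*Proof.* Apply Propositions 3 and 5 with a small parameter $\varepsilon'$ and with $A=3$. Choose $\theta_0$ so large that both apply on $\Omega_\theta$ whenever $\theta\ge\theta_0$. Take

$$\theta^2=\theta_0^2+\frac{\log_+T}{(\beta-\varepsilon')N}.$$

On $\Omega_\theta$ we have $\pi\ge e^{-\varepsilon'R^2}\nu_+/4$, and Proposition 3 applies at every point of the support of $\nu_+$. All other matrices contribute nonnegative amounts to $\hat C_N^{\,T}$. Hence

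$$\hat C_N^{\,T}\ge\frac T8\,e^{-\varepsilon'R^2}\,\mathbb P(\Omega_\theta).$$

Now use (4.4) and $(\theta+1)^2\le(1+\varepsilon')\theta^2+1+1/\varepsilon'$. The result is at least $e^{-KN}T^{1-\alpha'}$, where

$$\alpha'=\frac{\varepsilon'+(1+\varepsilon')/(2\sigma^2)}{\beta-\varepsilon'} .$$

This tends to $\alpha$ as $\varepsilon'\to0$. ∎

### 4.4 The correlation length

**Theorem 9.** *Under the assumptions of sec. 2.1, for every $\varepsilon>0$ there is $K=K(\varepsilon,\gamma,\kappa,\sigma_w,\phi)$ such that*

$$\tau^{-\alpha-\varepsilon}\le C_N(\tau)\le\mathbb E|C_W(\tau)|\le\tau^{-\alpha+\varepsilon}\qquad\text{for all }N\ge K,\ \tau\ge e^{KN}.$$

*Proof.* Take $A$ from Lemma 7. Let $\eta$ be supplied by Proposition 5 with parameter $1/200$. Fix an arbitrarily small $\delta>0$ such that

$$\delta\le\frac1{10},\qquad12\alpha\delta\le1,\qquad6\delta\le(1-3\delta)\eta^2 .$$

Define $\Theta$ by $\beta N\Theta^2=\log\tau$, so that $\Theta^2\ge K/\beta$. Below, $o(1)$ tends to zero as $K\to\infty$, uniformly over the stated range of $N$ and $\tau$.

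Every $\theta$ that we use has $\theta^2/\Theta^2\in[0.7,1.3]$, and thus $\log\tau\le R^2\le10\log\tau$. In each application of Proposition 4 or 5, we choose $L\in[L_0,2L_0]$ so that $\tau/L$ is an integer.

Let $s_1\ge s_2$ be the two largest singular values of $W$. The function $(s_1^2+s_2^2)^{1/2}$ is 1-Lipschitz for the Frobenius norm and has mean at most $3\sigma$. By (G2), for fixed $b>0$,

$$\mathbb P(s_1^2\ge b\Theta^2)\le\mathbb P(s_1^2+s_2^2\ge b\Theta^2)\le\tau^{-\alpha b+o(1)} .\tag{4.5}$$

All moments of $\|W\|$ are bounded uniformly in $N$. So, by (2.2) and Hölder's inequality, an event of probability at most $\tau^{-b+o(1)}$ contributes at most $\tau^{-b+o(1)}$ to $\mathbb E|C_W(\tau)|$.

*Upper bound.* Take $K_0$ from Proposition 4 with parameter $\beta\delta$. We have $\mathbb E\|W\|_F\le\sigma\sqrt N$ and $\log\tau\ge KN$. For large $K$, (G2) therefore gives

$$\mathbb P\big(K_0\|W\|_F^2>\delta\log\tau\big)\le\tau^{-N\delta/(8K_0\sigma^2)}\le\tau^{-2\alpha-2}.\tag{4.6}$$

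This is the only step that needs $N$ to be large.

Suppose that the event in (4.6) does not occur and that $s_1^2\le(1-3\delta)\Theta^2$. Proposition 4, with $\theta^2=(1-3\delta)\Theta^2$, then gives the hypothesis of Lemma 7(a). Hence $|C_W(\tau)|\le\tau^{-2\alpha-2}$. Together with (4.5) and (4.6), this shows that

$$\mathbb E|C_W(\tau)|\le\tau^{-\alpha(1-3\delta)+o(1)} .$$

*Negative contributions.* Suppose that $s_1^2>(1-3\delta)\Theta^2$ and $s_1^2+s_2^2\le(1+3\delta)\Theta^2$. Then $s_2\le\eta s_1$. Proposition 5 applies with $\theta=s_1$ and $\mu=e^{-R^2/200}\ge\tau^{-1/20}$. By Lemma 7(b), $C_W(\tau)\ge-\tau^{-1/2}$.

Combining this with the previous step and (4.5), we bound the negative part of $C_W(\tau)$:

$$\mathbb E\,C_W(\tau)_-\le\tau^{o(1)}\Big(\tau^{-2\alpha-2}+\tau^{-1/2-\alpha(1-3\delta)}+\tau^{-\alpha(1+3\delta)}\Big)\le\tau^{-\alpha(1+3\delta)+o(1)} .\tag{4.7}$$

*Positive contribution.* Take $\theta^2=(1+2\delta)\Theta^2$ and $W\in\Omega_\theta$. Put $\delta'=\delta\min(1,\alpha)/2$. Proposition 5 with parameter $\delta'/10$ gives (4.1) with $\mu\ge\tau^{-\delta'}$.

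With a sufficiently small parameter, Proposition 3 covers all times up to $\tau^{1+\delta}$. Let $j=\lfloor\tau^{1+\delta}/L\rfloor$. Since $\pi\ge\mu\nu_+/4$, we get $V_j\ge\mu/8$. By (4.3),

$$C_W(\tau)\ge\frac18\tau^{-\delta'}-\tau^{-\delta+o(1)}-\tau^{-1/2}\ge\tau^{-\delta'-o(1)} .$$

By (4.4), the event $\Omega_\theta$ therefore contributes at least

$$\tau^{-\alpha(1+2\delta)-\delta'-o(1)}\ge\tau^{-\alpha(1+5\delta/2)-o(1)}$$

to $C_N(\tau)$. This dominates (4.7). Taking $\delta$ small and then $K$ large proves the theorem. ∎

**Corollary 10.** *Under the same assumptions, the following hold.*

1. *For every $\sigma_w>0$ and all sufficiently large $N$, the inverse correlation length $\lim_{\tau\to\infty}(-\tau^{-1}\log C_N(\tau))$ is zero.*
2. *If $\sigma_w^2>\gamma\kappa/(2\beta)$, then $\hat C_N^{\,T}\to\infty$ as $T\to\infty$, for every $N\ge1$.*
3. *If $\sigma_w^2<\gamma\kappa/(2\beta)$, then $\hat C_N^{\,T}$ has a finite limit for all sufficiently large $N$.*

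*Proof.* The first two statements follow directly from Theorems 9 and 8. For the third, $C_N$ is bounded by (2.2), and Theorem 9 with $\varepsilon<\alpha-1$ makes it integrable. ∎

## 5 Discussion

For the networks considered here, nonperturbative effects change the correlation length of the ensemble qualitatively. At any sufficiently large finite width, no exponentially decaying propagator has the correct large-lag asymptotics, however many diagrams are summed to obtain it. The effective correlation length of [1] therefore cannot be promoted to the asymptotic decay length of the exact stationary two-point function.

The answer to whether the critical point moves depends on its definition. If criticality means an infinite correlation length, every $\sigma_w>0$ is critical at large finite width. If it means a divergent zero-frequency propagator, the threshold at large width is $\sigma_w^2=\gamma\kappa/(2\beta)$. This lies below $\gamma^2$ whenever $\kappa<2\beta\gamma\approx0.69\gamma$, and it tends to zero with the noise. Neither statement concerns the sign of a Lyapunov exponent.

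Typical networks can behave quite differently. For $\phi=\tanh$, two trajectories driven by the same noise contract at rate at least $\gamma-\|W\|$. If $\sigma_w<\gamma/2$, then by (G2) this rate is bounded away from zero for all but an exponentially small fraction of networks. In that range, Theorem 9 is a failure of self-averaging at large lags.

The exponent also explains why a Taylor expansion of the activation misses the tail. It depends only on the saturation of $\phi$, and not on any derivative at the origin.

We have not determined the exponent at a fixed small width, the behaviour at $\alpha=1$, or the shape of $C_N$ at intermediate lags before the power law sets in.

## Appendix A. Simplifying assumptions

- **Shared weights.** The matrix $W$ is constant in time, as in the action of [1]. As noted in [20], this describes a recurrent network. We make no claim about independently sampled layers.
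- **No bias or input, and an odd activation.** These give the symmetry $h\mapsto-h$ used throughout sec. 4.
- **Noise.** The condition $\kappa>0$ gives a unique stationary state and finite barriers.
- **Gaussian weights and saturation.** These make the logarithms of both the probability and the lifetime quadratic in $\theta$. Bounded weights and unbounded activations are not covered.

## Appendix B. Barrier identities

The function $M(y)$ is the smaller root of

$$2M^2-(1+3y)M+2y^2=0 .\tag{B.1}$$

For $0<y<1$, this quadratic is positive at $0$ and equals $y^2-y<0$ at $y$. Thus $0<M<y$, which also gives $H>0$. Differentiating (B.1) gives

$$M'=\frac{4y-3M}{\sqrt{(1-y)(1+7y)}}>0 .$$

After removing the common factor $(2y-M)/2$, identity (3.2) reads

$$(1-m)\Big(y+\frac M2-m\Big)=\Big(1+y-\frac32M\Big)(y-m)+(m-M)^2 .$$

The coefficients of $m^2$ and $m$ agree identically, and the constant terms agree by (B.1).

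Equation (B.1) also gives $H=y+y^2/4-(1+7y)M/8$. Therefore

$$\int_0^1H\,dy=\frac7{12}-\frac{13}{32}+\frac1{32}\int_0^1(1+7y)^{3/2}(1-y)^{1/2}dy .$$

Substitute $1+7y=8\sin^2t$. The last integral becomes

$$\frac{1024}{7\sqrt7}\Big[\frac t{16}-\frac{\sin4t}{64}-\frac{\sin^32t}{48}\Big]_{\arcsin(1/\sqrt8)}^{\pi/2}=\frac{64\arctan\sqrt7}{7\sqrt7}+\frac{25}{21}.$$

Hence $\int_0^1H=\frac3{14}+\frac{2\arctan\sqrt7}{7\sqrt7}$, which is (3.1).
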